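# Implicit Regularization in Matrix Factorization Can Drive All Norms to Infinity Almost Surely

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin and Cohen gave a matrix completion problem on which gradient flow over a deep matrix factorization drives every norm and quasi-norm to infinity. Their conclusion has three hypotheses: the initialization is exactly balanced, its determinant is positive (an event of probability 1/2), and the loss tends to zero. The last was verified only for depth 2 and scaled identity initialization. We prove that it holds at every depth $L$ for almost every initialization meeting the first two. We also find the exact rate: the unobserved entry has magnitude asymptotic to $(2(L+1)t)^{L/(2L+2)}$.

We then remove all three hypotheses in the limit of vanishing initialization scale $\alpha$. At every depth there is an explicit problem on which, with probability one over independent Gaussian weights, the loss tends to zero for all small $\alpha$, and every norm of the learned matrix tends to infinity as $\alpha\to0$. For $L\ge3$ it is the original problem, and the norms are at least of order $\alpha^{-L(L-2)/(L+2)}$.

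## 1 Introduction

An overparameterized model can fit its data in many ways, and the optimizer decides which fit is returned. In linear regression, gradient descent started at zero returns the fit of least Euclidean norm. Whether some norm plays the same role for neural networks is commonly tested on matrix completion with linear networks. Two opposing conjectures have framed the discussion.

**Conjecture 1** (Gunasekar et al. [9], informal). *As the initialization shrinks to zero, gradient flow on a depth 2 factorization selects a completion of least nuclear norm.*

**Conjecture 2** (Arora et al. [3], informal). *At no depth $L\ge2$ is the selected completion always a minimizer of some fixed norm or quasi-norm.*

Razin and Cohen [16] supported the second with a $2\times2$ problem on which all norms can diverge together. Balanced gradient flow preserves the sign of the determinant, and on their problem a matrix of positive determinant has small loss only if it is large. This argument does not show that the loss becomes small, a question they left open beyond one special case. Nor does it apply to independently drawn layers, which are almost surely unbalanced.

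We address both points.

- In the setting of [16], the loss almost surely tends to zero at every depth. We determine the asymptotics of the loss and of the unobserved entry, constants included (Theorem 1).
- For $L\ge3$, on the same problem, almost every direction of initialization leads at small scale to zero loss and polynomially large norms. Neither balancedness nor a determinant sign is needed (Theorem 2).
- For $L=2$, the corresponding almost sure statement, without a rate, holds on a $3\times3$ problem with observations in $\{0,1\}$ (Theorem 3).

Section 2 discusses earlier work, Section 3 fixes the model, Section 4 states the results and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Related work

The closest work is [16]. Its appendix also treats approximately balanced initializations, under three restrictions: width 2, a positive determinant, and an imbalance that is tiny compared with the initial improvement in loss over the zero matrix. Independent weights of small scale $\alpha$ violate the last restriction, since their imbalance has order $\alpha^2$ and the improvement is $O(\alpha^L)$. The guarantee there also lasts only until a stopping time.

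Li, Luo and Lyu [12] refuted Conjecture 1 by relating gradient flow to greedy low-rank learning (GLRL). In their counterexample the limit is a finite matrix whose nuclear norm is not minimal. Their description of the flow beyond its first phase depends on assumptions about the trajectory. Bai, Zhao and Zhang [4] showed that the flow can depart from GLRL when the observations are disconnected.

Escape from the origin is studied by Jacot et al. [10], and by Kumar and Haupt [11], who assume that the initial direction is attracted to a positive critical point of a correlation function. We use the same viewpoint. For our problem we prove that the assumption holds almost everywhere, and we then control the trajectory for all time. General convergence theorems for linear networks, such as [5], concern losses for which trajectories are bounded, which is what fails here.

To our knowledge, no earlier result gives a fixed completion problem on which all norms diverge almost surely under standard initialization, or settles the convergence question of [16].

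## 3 Deep matrix factorization

We complete a $d\times d$ matrix in which only entry $(1,1)$ is unobserved. Let $\Pi$ set that entry to zero, and let $M=\Pi M$ hold the observations. Write $|\cdot|$ for the Euclidean (Frobenius) norm. A depth $L\ge2$ factorization has parameters $\theta=(W_1,\dots,W_L)$, arbitrary hidden widths at least $d$, and objective
$$\phi(\theta)=\ell(W)=\tfrac12|\Pi W-M|^2,\qquad W=W_L\cdots W_1 .$$
We study gradient flow $\dot\theta=-\nabla\phi(\theta)$, and write $\ell(t)$ for the loss and $x(t)=W_{11}(t)$ for the unobserved entry.

The matrices $\Delta_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are conserved [2, 7]. The factorization is *balanced* if they all vanish. In that case, with $G=\Pi W-M$,
$$\dot W=-\sum_{l=1}^L(WW^\top)^{\frac{l-1}L}\,G\,(W^\top W)^{\frac{L-l}L},\qquad \dot\sigma_i=-L\sigma_i^{2-2/L}\,u_i^\top Gv_i,\tag{1}$$
where $W=\sum_i\sigma_iu_iv_i^\top$ is an analytic singular value decomposition [2, 3]. The sign of $\det W$ is then constant [16].

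## 4 All norms grow, with probability one

### 4.1 Two matrix completion problems

Let
$$S_2(x)=\begin{pmatrix}x&1\\1&0\end{pmatrix},\qquad S_3(x)=\begin{pmatrix}x&1&1\\1&1&0\\1&0&0\end{pmatrix}.$$
Problem $\mathcal P_d$ has observations $M=S_d(0)$, and its solutions are the matrices $S_d(x)$. Problem $\mathcal P_2$ is the one from [16].

Every solution has determinant $-1$. Its inverse has an entry of magnitude at least $|x|-1$, so its least singular value is $O(1/|x|)$. On any set where the loss is bounded, the weakened triangle inequality gives
$$c|x|-C\le\|W\|\le C(|x|+1)\tag{2}$$
for every norm or quasi-norm, with suitable $c,C>0$. It therefore suffices to follow $x$.

### 4.2 Balanced initialization: zero loss and exact rates

**Theorem 1.** *Consider $\mathcal P_2$ at any depth $L\ge2$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^{2\times2}$ such that every balanced initialization with $\det W(0)>0$ and $W(0)\notin\mathcal N$ satisfies, as $t\to\infty$,*
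$$|x(t)|\sim\big(2(L+1)t\big)^{\frac L{2L+2}},\qquad \ell(t)\sim\tfrac12\big(2(L+1)t\big)^{-\frac L{L+1}}.$$

*Proof sketch (complete proof in Subappendix A.3).* A trajectory whose loss does not vanish converges to one of three matrices. Positive determinant excludes one of them, and the other two attract a null set. The rates come from a quantity $y\sim|x|^{2/L}$ that satisfies $\dot y=2W_{22}^2$ exactly. ∎

The exceptional set is necessary. A trajectory started at $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ stays antidiagonal with $W_{21}<0$, so its loss stays above $1/2$.

### 4.3 Unbalanced initialization at depth three or more

**Theorem 2.** *Consider $\mathcal P_2$ at any depth $L\ge3$. For Lebesgue almost every $\theta_0$ there are $c,\alpha_0>0$ such that, for all $\alpha\in(0,\alpha_0)$, gradient flow from $\alpha\theta_0$ satisfies*
$$\lim_{t\to\infty}\ell(t)=0,\qquad \liminf_{t\to\infty}|x(t)|\ge c\,\alpha^{-\frac{L(L-2)}{L+2}}.$$

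*Proof sketch (complete proof in Subappendix A.4).* Near the origin, the direction of $\theta$ ascends a spherical harmonic. A volume argument and a classification of critical points show that it almost surely approaches a rank one maximizer. The second singular value of each layer then stays $O(\alpha)$ until $|x|$ reaches the stated size. Monotonicity of $y$ prevents a return. ∎

### 4.4 Unbalanced initialization at depth two

At depth 2 the two equal singular values of $S_2(0)$ allow an escape of rank two, and the preceding proof fails. We use $\mathcal P_3$ instead.

**Theorem 3.** *Consider $\mathcal P_3$ at depth $2$. For Lebesgue almost every $\theta_0$, gradient flow from $\alpha\theta_0$ has $\ell(t)\to0$ for all sufficiently small $\alpha>0$, and*
$$\lim_{\alpha\to0^+}\ \limsup_{t\to\infty}x(t)=-\infty .$$

*Proof sketch (complete proof in Subappendix A.5).* The flow first approaches a rank one saddle. By comparing growth rates, we show that it leaves close to an invariant subspace on which $W$ is symmetric with at most one positive eigenvalue. On this subspace the loss tends to zero. Every solution has two positive eigenvalues, so $W$ must diverge there. ∎

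On $\mathcal P_3$, the second phase of GLRL adds a positive semidefinite component and so keeps $x\ge0$ (see Lemma 7). Gradient flow almost surely goes the opposite way, although the observations are connected and the top singular value of the residual is simple at both saddles.

### 4.5 Consequences for norms and rank

The effective rank of a matrix is the exponential of the entropy of its normalized singular values. It tends to 1 as $|x|\to\infty$ at bounded loss, because all singular values but the first stay bounded. Theorems 2 and 3 and Subsection 4.1 therefore give the following.

**Corollary 1.** *Fix $L\ge2$. Take $\mathcal P_3$ if $L=2$ and $\mathcal P_2$ otherwise. Initialize at $\alpha\theta_0$, where $\theta_0$ is drawn from any distribution with a density. With probability one, the loss tends to zero for all small $\alpha$, and every norm and quasi-norm satisfies*
$$\lim_{\alpha\to0^+}\liminf_{t\to\infty}\|W(t)\|=\infty .$$
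*Moreover,*
$$\lim_{\alpha\to0^+}\limsup_{t\to\infty}\operatorname{erank}W(t)=1,\qquad\lim_{\alpha\to0^+}\limsup_{t\to\infty}\sigma_{\min}(W(t))=0 .$$

The limit in $\alpha$, which also appears in the formal versions of both conjectures, cannot be dropped. By (F1) below, trajectories that start near a global minimizer are bounded. A Gaussian of fixed scale therefore gives a bounded trajectory with positive probability.

## 5 Summary

The divergence found in [16] almost surely occurs under its initialization assumptions, at an exact polynomial rate. At vanishing initialization, norms also diverge with probability one for ordinary independent weights, at every depth and width. We have not proved an upper bound matching Theorem 2, a rate in Theorem 3, or versions for a positive step size.

## A Deferred proofs

### A.1 Notations and cited results

Positive constants $c,C$ may change from line to line. They never depend on $\alpha$ or $t$. We write $E_{ij}$ for the matrix units and $\ell_\infty=\lim_t\ell(t)$. Derivatives of norms are one-sided where necessary. We use four standard results.

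**(F1)** [13] An analytic gradient trajectory with an accumulation point converges and has finite length. On a compact set there are $c>0$ and $\gamma<1$ with $|\nabla\phi|\ge c\phi^\gamma$ wherever $\phi$ is small enough. Hence, once $\phi\le\delta$ with $\delta$ small, the remaining length travelled inside that set is at most $C\delta^{1-\gamma}$.

**(F2)** (Center-stable manifold theorem; [14, 15].) For a smooth flow, the points converging to equilibria whose linearization has an eigenvalue of positive real part form a null set.

**(F3)** [8] Let $\mathcal M$ be a compact manifold of equilibria of a smooth flow. Suppose that at each of its points all but $\dim\mathcal M$ eigenvalues have negative real part. Then nearby trajectories converge to $\mathcal M$, and the limit map $\Phi$ is $C^1$. Being a retraction, $\Phi$ is a submersion near $\mathcal M$.

**(F4)** [6] A polynomial has finitely many critical values on a smooth semialgebraic manifold.

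### A.2 Useful lemmas

**Lemma 1** (cf. [1]). *If $\|\Delta_l\|_{op}\le\epsilon$ for all $l$, then:*

- *(a) $|\sigma_i(W_l)^2-\sigma_i(W_L)^2|\le L\epsilon$ for all $i,l$.*
- *(b) $|WW^\top-(W_LW_L^\top)^L|+|W^\top W-(W_1^\top W_1)^L|\le C\epsilon|\theta|^{2L-2}$.*
- *(c) For a small constant $c_0$, $\epsilon\le c_0|\theta|^2$ implies $\sigma_1(W_L)\ge c|\theta|$ and $\sigma_1(W)\ge c|\theta|^L$. In particular, $|\theta|\le C(|W|^{1/L}+\sqrt\epsilon)$ always holds.*

*Proof.* Part (a) is Weyl's inequality. For (b), apply
$$W_{l+1}(W_lW_l^\top)^lW_{l+1}^\top=(W_{l+1}W_{l+1}^\top)^{l+1}+O(\epsilon|\theta|^{2l})$$
for $l=1,\dots,L-1$, and argue symmetrically for $W^\top W$. Part (c) follows from (a) and (b). ∎

**Lemma 2.** *Every trajectory exists for all $t\ge0$ and satisfies*
$$|GW^\top|,\ |W^\top G|\le|\theta||\nabla\phi|.\tag{3}$$
*Both left sides tend to zero along some sequence $t_k\to\infty$.*

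*Proof.* We have $GW^\top=(\nabla_{W_L}\phi)W_L^\top$ and $W^\top G=W_1^\top\nabla_{W_1}\phi$, which gives (3). Also
$$\tfrac d{dt}|\theta|^2=2L(\langle M,\Pi W\rangle-|\Pi W|^2)\le C,$$
so $|\theta|^2=O(1+t)$. Since $\int_0^\infty|\nabla\phi|^2dt<\infty$, we have $\liminf(1+t)|\nabla\phi|^2=0$. ∎

For $\mathcal P_2$ write
$$W=\begin{pmatrix}x&1+p\\1+q&r\end{pmatrix},\qquad G=\begin{pmatrix}0&p\\q&r\end{pmatrix}.$$
Then
$$GW^\top=\begin{pmatrix}p(1+p)&pr\\qx+r(1+p)&q(1+q)+r^2\end{pmatrix},\quad W^\top G=\begin{pmatrix}q(1+q)&px+r(1+q)\\qr&p(1+p)+r^2\end{pmatrix}.\tag{4}$$
Define $y=(W_LW_L^\top)_{11}-(W_1^\top W_1)_{22}$. For every initialization,
$$\dot y=-2(GW^\top)_{11}+2(W^\top G)_{22}=2r^2.\tag{5}$$
Negating the first row of $W_L$ and the second column of $W_1$ is a symmetry of the flow. It negates $x,r$ and fixes $p,q$. We call it the *sign symmetry*.

**Lemma 3.** *On $\mathcal P_2$, either $\ell_\infty=0$, or $\theta(t)$ has finite length and $W(t)$ converges to $0$, $E_{12}$ or $E_{21}$. In particular, a trajectory that reaches $\ell<1/2$ has $\ell_\infty=0$.*

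*Proof.* By Lemma 2 and (4), $p(1+p)$, $q(1+q)$ and $r$ tend to zero along $t_k$. Pass to a subsequence on which $p$ and $q$ converge, necessarily to elements of $\{0,-1\}$. If both limits are zero then $\ell_\infty=0$. Otherwise the off-diagonal entries in (4) force $x(t_k)\to0$, so $W(t_k)$ tends to one of the three listed matrices. Lemma 1(c) and (F1) finish the proof. ∎

A nonzero balanced point of rank one has the form $W_l=\lambda z_lz_{l-1}^\top$ with unit vectors $z_l$. The flow preserves this form, with $z_1,\dots,z_{L-1}$ fixed. Put $U=\lambda z_L$, $V=\lambda z_0$ and $k=\lambda^{L-2}$. Then $W=kUV^\top$ and
$$\begin{aligned}\dot U_1&=k(1-W_{12})V_2,&\dot U_2&=k(1-W_{21})V_1-kW_{22}V_2,\\ \dot V_1&=k(1-W_{21})U_2,&\dot V_2&=k(1-W_{12})U_1-kW_{22}U_2.\end{aligned}\tag{6}$$

**Lemma 4.** *On $\mathcal P_2$, a balanced rank one initialization with $W_{12},W_{21}>0$ and $\ell<1$ has $\ell_\infty=0$.*

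*Proof.* By the sign symmetry, take $U$ and $V$ entrywise positive. In (6), the derivative of each coordinate is a positive term minus a locally bounded multiple of that coordinate. So positivity persists.

If $W\to E_{12}$ then $V_1\to0$, while $\dot V_1>0$ eventually. This is impossible. The same argument with $U_1$ excludes $E_{21}$, and $\ell<1$ excludes $0$. Apply Lemma 3. ∎

### A.3 Proof of Theorem 1

**The limit $0$ is impossible.** Since $\det W>0$, the polar factor $Q=\sum_iu_iv_i^\top$ is a rotation, so $\langle M,Q\rangle=0$. Let $\psi(\sigma)=-\frac12\log\sigma$ if $L=2$, and $\psi(\sigma)=\sigma^{2/L-1}/(L-2)$ otherwise. By (1),
$$\tfrac d{dt}\big(\psi(\sigma_1)+\psi(\sigma_2)\big)=\langle G,Q\rangle=\langle\Pi W,Q\rangle\le\sqrt2\,|W|.$$
If $W\to0$, then $\theta\to0$ and $G\to-M$. So eventually $|\nabla\phi|\ge|G(W_{L-1}\cdots W_1)^\top|\ge|W|/2$. Finite length gives $\int|W|\,dt<\infty$, which contradicts $\psi(\sigma_i)\to\infty$.

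**The limits $E_{12}$ and $E_{21}$ attract a null set.** By transposition it suffices to treat $E_{12}$. Nearby matrices of positive determinant have smooth coordinates
$$W=Q_a\operatorname{diag}(\lambda_1^L,\lambda_2^L)Q_b^\top,$$
where $\lambda_1>\lambda_2>0$ and $Q_a,Q_b$ are rotations by angles $a,b$. With $\Gamma=Q_a^\top GQ_b$ and $m=\sum_{l=1}^L\lambda_1^{2l-2}\lambda_2^{2L-2l}$, equation (1) becomes
$$\dot\lambda_i=-\lambda_i^{L-1}\Gamma_{ii},\qquad \lambda_1^L\dot b-\lambda_2^L\dot a=-m\Gamma_{12},\qquad\lambda_1^L\dot a-\lambda_2^L\dot b=-m\Gamma_{21}.$$
This system extends analytically across $\lambda_2=0$. That slice is invariant, and on it the system is (6).

At $E_{12}$, the linearization of (6) contains the closed subsystem $\dot V_1=U_2$, $\dot U_2=V_1-U_2$. It has the eigenvalue $(\sqrt5-1)/2>0$. By (F2), the points converging to $E_{12}$ within the chart form a null set. The integer-time maps of (1) are local diffeomorphisms on $\{\det>0\}$, so the preimages of this set are also null. Lemma 3 now gives $\ell_\infty=0$ outside a null set.

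**Growth of $x$.** Assume $\ell\to0$ and put $D=\det W>0$. Since $xr=(1+p)(1+q)+D$, we have $|x|\to\infty$. By the sign symmetry, take $x,r>0$ eventually.

As $W-xE_{11}$ is bounded, $\sigma_1\sim x$, and we may take $u_i,v_i=e_i+O(1/x)$. These signs are consistent because $D>0$. Also $\sigma_2\to0$ by Subsection 4.1. Lemma 1(b) with $\epsilon=0$ gives $y\sim x^{2/L}$. Moreover,
$$r\sim\frac{1+D}x,\qquad u_2^\top Gv_2=r(1+o(1))+o(1/x)\sim r,\qquad\frac{\sigma_2}r\sim\frac D{1+D}.$$
Use $y$ as the time variable and put $F=\sigma_2y^{L/2}\sim D$. By (1) and (5), for large $y$,
$$\frac{d\log F}{dy}=\frac L{2y}-\Big(\frac L2+o(1)\Big)\sigma_2^{-2/L}\frac{F}{1+F}\le\frac L{2y}-\frac F{1+F}.$$
Hence $F\to0$, and $r\sim1/x\sim y^{-L/2}$. Now (5) gives $y^{L+1}\sim2(L+1)t$, which is the claimed rate for $x$.

**Decay of the loss.** From $\ell\ge r^2/2$ we get $\liminf\ell y^L\ge1/2$. Fix $\delta>0$. At late times with $\ell y^L\ge1/2+\delta$, we have $p^2+q^2\ge c_\delta\ell$. By (3), at such times,
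$$|\nabla\phi|\ge\frac{\sigma_1}{|\theta|}\max\{|Gv_1|,|G^\top u_1|\}\ge\frac{\sigma_1}{|\theta|}\Big(\max\{|p|,|q|\}-O(\sqrt\ell/x)\Big)\ge\sqrt\ell,$$
because $\sigma_1/|\theta|\to\infty$. Thus $\frac d{dt}\log(\ell y^L)\le-1+o(1)$ at those times, and $\limsup\ell y^L\le1/2+\delta$. Therefore $\ell\sim y^{-L}/2$. ∎

### A.4 Proof of Theorem 2

Let $h(\theta)=\langle M,W\rangle$, so that $\phi=1-h+O(|\theta|^{2L})$. Write $\nabla_S$ for the gradient on the unit sphere of the parameter space $\mathbb R^n$.

**Lemma 5.** *Let $L\ge3$ and consider $\omega'=\nabla_Sh(\omega)$. The function $h$ has at most two positive critical values on the sphere. Its maximizers form a manifold $\mathcal M$ of balanced rank one points to which (F3) applies. Almost every trajectory converges to a point of $\mathcal M$ with $W_{12},W_{21}>0$.*

*Proof.* **Almost every trajectory reaches $h>0$.** The polynomial $h$ is affine in each coordinate, hence harmonic. Its spherical Laplacian is therefore $-L(L+n-2)h$.

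Let $Z$ be the closed set of points whose forward trajectories stay in $\{h\le0\}$. The time-one map sends $Z$ injectively into itself. By Liouville's formula its Jacobian is at least 1 on $Z$, and exceeds 1 on $Z\cap\{h<0\}$. The sphere has finite volume, so $Z\cap\{h<0\}$ is null. The set $\{h=0\}$ is also null. By (F1), almost every trajectory thus converges to a critical point with $h>0$.

**Positive critical points.** Make the orthogonal change of variables $W_1\mapsto W_1M$. Then $h=\operatorname{tr}(W_L\cdots W_1)$, and we read indices cyclically.

Since $L\ge3$, a positive critical point can be rescaled so that $\nabla h=\theta$. This says that $W_l^\top=W_{l-1}\cdots W_{l+1}$, the cyclic product of the other factors. It follows that
$$C_l:=W_l^\top W_l=W_{l-1}\cdots W_{l+1}W_l=W_{l-1}W_{l-1}^\top .$$
Telescoping as in Lemma 1(b) gives $C_l^2=C_lC_l^\top=C_l^L$. So the $C_l$ are orthogonal projections of a common rank, which is 1 or 2. Each $W_l$ is a partial isometry between consecutive ranges, and the cyclic product is the identity on these ranges. The corresponding critical values on the unit sphere are $L^{-L/2}$ and the smaller value $2(2L)^{-L/2}$.

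In rank two, $W_l=z_lz_{l-1}^\top+w_lw_{l-1}^\top$ with orthonormal pairs $z_l,w_l$. Weight the two summands by $\sqrt2\cos\chi$ and $\sqrt2\sin\chi$. The norm is unchanged, and $h=2^{L/2}(\cos^L\chi+\sin^L\chi)$ has second derivative $2L(L-2)>0$ at $\pi/4$. By (F2), these points attract a null set.

In rank one, $W_l=z_lz_{l-1}^\top$ with $z_L=z_0$. After normalization these points form a compact group orbit $\mathcal M$. Write a perturbation as
$$a_lz_lz_{l-1}^\top+b_lz_{l-1}^\top+z_lc_{l-1}^\top+D_l,$$
where $b_l,c_l\perp z_l$, $z_l^\top D_l=0$ and $D_lz_{l-1}=0$. The quadratic term of $h-\frac12|\theta|^2$ is
$$\tfrac12\Big(\sum a_l\Big)^2-\sum a_l^2-\tfrac12\sum|b_l-c_l|^2-\tfrac12\sum|D_l|^2 .$$
On the tangent space $\sum a_l=0$ of the sphere this form is nonpositive, and its kernel is exactly the tangent space of $\mathcal M$. So (F3) applies.

**The limit point.** In the original variables, the product at a point of $\mathcal M$ is a positive multiple of $z_0z_0^\top M$. The off-diagonal entries of this matrix are the squared coordinates of $z_0$, which vanish only on a null subset of $\mathcal M$. Since $\Phi$ is a submersion and the flow maps are diffeomorphisms, that subset attracts a null set. ∎

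As in the appendix of [16], we next bound how fast a small singular value can move. Here the bound is for a single layer.

**Lemma 6.** *On $\mathcal P_2$, let $L\ge3$, $\epsilon>0$ and $\|\Delta_l\|_{op}\le\epsilon$. Put $\mu=\sigma_2(W_L)^2+L\epsilon$. Then $|\det W|\le|\theta|^L\mu^{L/2}$. Whenever $\mu/|\theta|^2$ is below a small constant,*
$$\Big|\frac d{dt}\log\mu\Big|\le C\mu^{1/2}\frac{|\nabla\phi|}{|\theta|^2}+C\mu^{(L-2)/2}|G|.\tag{7}$$

*Proof.* The product $\sigma_1\sigma_2$ is submultiplicative, so Lemma 1(a) gives the determinant bound. When $\mu/|\theta|^2$ is small, Lemma 1(c) then gives $\sigma_2(W)\le C\mu^{L/2}$. It also shows that the lower eigenvalue of $W_LW_L^\top$ is simple. If $u$ is its unit eigenvector, then $\dot\mu=-2u^\top GW^\top u$.

Put $\xi_1=W_L^\top u$, $\xi_2=W_{L-1}^\top\xi_1$ and $\xi_3=W_{L-2}^\top\xi_2$. We have $|\xi_1|^2\le\mu$ and
$$|W_{L-1}\xi_2|=|(W_L^\top W_L-\Delta_{L-1})\xi_1|\le\mu|\xi_1|.$$
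Hence $|\xi_2|^2\le\mu^2$ and $|\xi_3|^2\le|W_{L-1}\xi_2|^2+\epsilon|\xi_2|^2\le2\mu^3$. So $|W^\top u|\le C\mu^{3/2}|\theta|^{L-3}$.

Expanding $W^\top u$ in the right singular vectors of $W$ gives
$$|\dot\mu|\le2|W^\top u||Gv_1|+2\sigma_2(W)|G|.$$
Finally, $|Gv_1|\le|GW^\top|/\sigma_1(W)\le C|\theta|^{1-L}|\nabla\phi|$ by (3). ∎

We now prove the theorem. Normalize $|\theta_0|=1$ and take $\epsilon=\alpha^2$. Suppose the spherical trajectory from $\theta_0$ has a limit $\omega_*$ as in Lemma 5.

**Step 1: leaving the origin.** With $\omega=\theta/|\theta|$ and $ds=|\theta|^{L-2}dt$,
$$\frac{d\omega}{ds}=\nabla_Sh(\omega)+O(|\theta|^L),\qquad\frac{d\log|\theta|}{ds}=Lh(\omega)+O(|\theta|^L).\tag{8}$$
Fix a compact neighborhood $\mathcal O$ of $\omega_*$ on which $W_{12},W_{21}>0$. Choose $\eta$ small, and then $\rho$ small. The set $\mathcal U=\{h\ge\max h-\eta\}$ lies in the domain of $\Phi$ and has no critical point on its boundary. So while $|\theta|\le\rho$, the direction $\omega$ cannot leave $\mathcal U$, and inside $\mathcal U$ we have $d\log|\theta|/ds\ge c$.

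For a large fixed $s_0$ and all small $\alpha$, continuous dependence in (8) gives $\omega(s_0)\in\mathcal U$. It also gives $|\theta(s_0)|/\alpha\to K(s_0)$, where $K(s_0)\to\infty$ as $s_0\to\infty$. Since $\omega_*$ has rank one, for any prescribed $\delta>0$ we may choose $s_0$ so that $\mu\le\delta|\theta|^2$ at $s_0$. At that time $\mu=O(\alpha^2)$.

Follow the flow from $s_0$ until $|\theta|=\rho$. As $D\Phi\,\nabla_Sh=0$, the point $\Phi(\omega)$ moves by at most $C\int|\theta|^Lds\le C\rho^L$. Also $\Phi(\omega(s_0))\to\omega_*$ as $\alpha\to0$, and $\sup_{\mathcal U}|\omega-\Phi(\omega)|\to0$ as $\eta\to0$. So with $\eta,\rho$ small enough, the final direction lies in $\mathcal O$.

On this interval $\frac d{dt}|\theta|\ge c|\theta|^{L-1}$, $|\nabla\phi|\le C|\theta|^{L-1}$ and $|G|\le C$. Therefore
$$\int\frac{|\nabla\phi|}{|\theta|^2}dt\le\frac C{|\theta(s_0)|},\qquad\int|G|\,dt\le\frac C{|\theta(s_0)|^{L-2}},$$
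with $C$ independent of $\delta$. Until $\mu$ doubles, (7) bounds the change in $\log\mu$ by $C\sqrt\delta$. For small $\delta$ it therefore does not double.

**Step 2: reaching small loss.** As $\alpha\to0$, the points reached at radius $\rho$ accumulate on a compact set of balanced rank one points. These have $W_{12},W_{21}>0$ and $\ell\le1-c\rho^L$. By Lemma 4 and compactness, the actual trajectory reaches $\ell\le1/32$ within a further time bounded independently of $\alpha$. Call this moment $t_1$. Lemma 3 gives $\ell_\infty=0$.

From radius $\rho$ onward, the bound $\ell\le1-c\rho^L$ keeps $|\theta|$ bounded below. So (7) gives $\mu(t_1)=O(\alpha^2)$. Also $|\theta(t_1)|=O(1)$.

**Step 3: growth.** For $t\ge t_1$ we have $|p|,|q|,|r|\le1/4$. By (3) and (4),
$$|p|+|q|+\ell\le C|\theta||\nabla\phi|.\tag{9}$$
Let $X=c_1\alpha^{-L(L-2)/(L+2)}$, with $c_1$ to be chosen. Let $T$ be the first time after $t_1$ at which $|x|=X$ or $\mu=2\mu(t_1)$.

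Before $T$ we have $|\theta|\le CX^{1/L}$ and $|\det W|\le CX\alpha^L=o(1)$. Thus $|xr|\ge9/16-o(1)$, and $|r|\ge1/(2X)$. In particular $\ell\ge1/(8X^2)$, so $T$ is finite. By (9) and (5),
$$\int_{t_1}^T\frac{|\nabla\phi|}{|\theta|}dt\le C\int_{t_1}^T\frac{|\nabla\phi|^2}\ell dt\le C\log X,$$
$$\int_{t_1}^T(|p|+|q|)\,dt\le CX^{2/L}\log X,\qquad\int_{t_1}^T|r|\,dt\le X\big(y(T)-y(t_1)\big)\le CX^{1+2/L}.$$
So (7) bounds the change in $\log\mu$ by
$$C\alpha\log X+C\alpha^{L-2}X^{1+2/L}=o(1)+Cc_1^{1+2/L},$$
with $C$ independent of $c_1$. For small $c_1$ this is less than $\log2$. Hence $|x(T)|=X$.

**Step 4: no return.** At time $T$ we have $X^2\le(W_LW_L^\top)_{11}|\theta|^{2L-2}$, so $(W_LW_L^\top)_{11}\ge cX^{2/L}$. Jensen's inequality and Lemma 1(b) give
$$\big((W_1^\top W_1)_{22}\big)^L\le\big((W_1^\top W_1)^L\big)_{22}\le|We_2|^2+C\alpha^2|\theta|^{2L-2}=o(X^2).$$
Thus $y(T)\ge cX^{2/L}$. By (5), $|\theta|^2\ge y\ge cX^{2/L}$ for all $t\ge T$. Lemma 1(c) gives $|W|\ge cX$. The observed entries are bounded, so $|x|\ge cX$ for all $t\ge T$ when $\alpha$ is small. ∎

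### A.5 Proof of Theorem 3

We use sum and difference variables, as in [17]. Put $W_2=P+N$ and $W_1^\top=P-N$. The flow is
$$\dot P=RP-KN,\qquad\dot N=-RN+KP,\tag{10}$$
where $R=M-\Pi(PP^\top-NN^\top)$ and $K=PN^\top-NP^\top$. The conserved matrix $P^\top N+N^\top P=\Delta_1/2$ is $O(\alpha^2)$.

Split off the first columns, writing $P=[a,A]$ and $N=[b,B]$. The subspace $\mathcal V=\{A=0,\ b=0\}$ is invariant, and on it $W=aa^\top-BB^\top$.

The characteristic polynomial of $M$ is $\lambda^3-\lambda^2-2\lambda+1$. Its roots are $s_1,-s_2,s_3$, where
$$s_1\approx1.802,\qquad s_2\approx1.247,\qquad s_3\approx0.445.$$
In particular $s_3<2s_2-s_1$. Since $\det S_3(x)=-1$ for all $x$, every $S_3(x)$ has two positive eigenvalues. Its eigenpairs are characterized by
$$v\propto\Big(1,\frac1{\lambda-1},\frac1\lambda\Big),\qquad x=\lambda-\frac1{\lambda-1}-\frac1\lambda.\tag{11}$$

#### A.5.1 Critical points

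**Lemma 7.** *There is exactly one symmetric $W$ with $GW=0$ and $0<\ell(W)<1/2$. It is $W_*=a_*a_*^\top$, where $a_*\approx(1.7245,0.6558,0.4751)$. Let $\tau\approx0.72449$ be the positive root of $\tau^4+\tau=1$. Then $|a_*|^2=1/(1-\tau)$, and $R_*=M-\Pi W_*$ has eigenvalues $\tau,0,-\tau^3$. Moreover, $a_*$ is the only nonzero entrywise nonnegative $a$ for which $W=aa^\top$ satisfies $GW=0$.*

*Proof.* We have $S_3(x)=W-G$, with orthogonal ranges. So $W$ and $-G$ divide the spectral decomposition of $S_3(x)$ between them. If $W$ has rank 3 the loss is 0, and if it has rank 0 the loss is $5/2$. Rank 2 is impossible, because $G_{11}=0$ would then give an eigenvector with $v_1=0$, contrary to (11).

In rank 1, write $W=\lambda vv^\top/|v|^2$, with $\lambda=1/(1-\tau)$ and $v=(\tau/(1-\tau),1,\tau)$ for some $\tau\ne0,1$. By (11), the condition $x=W_{11}$ reads
$$\tau(1+\tau^2)=(1+\tau)(1-\tau+\tau^2)^2,$$
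that is, $(\tau-1)(\tau^4+\tau-1)=0$.

Equation (11) shows that $\tau$ is also an eigenvalue of $S_3(x)$. The third eigenvalue is then $-(1-\tau)/\tau=-\tau^3$, and the loss is $(\tau^2+\tau^6)/2$. The quartic has two real roots. One is below $-1$, and gives a loss above $1/2$ and a vector of mixed signs. The other gives $W_*$, with loss $\ell_*\approx0.335$. ∎

**Lemma 8.**

- *(a) There is $\delta_0>0$ such that every trajectory reaching $\ell<\delta_0$ has $\ell_\infty=0$.*
- *(b) A trajectory starting in $\mathcal V$ with $\ell\le\ell_*$ and $W\ne W_*$ has $\ell_\infty=0$ and $x\to-\infty$.*

*Proof.* Take $t_k$ from Lemma 2. Pass to a subsequence on which the observed entries converge, and $x$ either converges or tends to $\pm\infty$.

Suppose $|x|\to\infty$. The first column of $GW^\top$ and the first row of $W^\top G$ show that the first column and row of $G$ tend to zero. The limiting lower right $2\times2$ blocks then satisfy
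$$G_cW_c^\top=0,\qquad W_c^\top G_c=0,\qquad W_c-G_c=\operatorname{diag}(1,0).$$
Their ranks add to one, so $\ell_\infty\in\{0,1/2\}$.

Otherwise $W(t_k)$ converges to a matrix with $GW^\top=W^\top G=0$. This is a critical point of $\ell$ on a manifold of fixed rank. By (F4), only finitely many values of $\ell_\infty$ are possible, which proves (a).

In (b), if $\ell_\infty>0$, then the above and Lemma 7 force $W(t_k)\to W_*$. The loss is then constant and the trajectory is stationary, contrary to $W(0)\ne W_*$. So $\ell_\infty=0$.

On $\mathcal V$, the matrix $W$ has at most one positive eigenvalue, so it cannot accumulate at a solution. Hence $|x|\to\infty$. The limit $+\infty$ would make the leading $2\times2$ block positive definite, so $x\to-\infty$. ∎

**Lemma 9.** *Let $F(a)=(S_3(a_1^2)-|a|^2I)a$. Then $DF(a_*)$ is negative definite. Every solution of $\dot a=F(a)$ starting with $a_1>0$, $a_2>a_3>0$ and $\ell(aa^\top)<5/2$ converges to $a_*$.*

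*Proof.* Up to an error of at most $0.01$ in each entry,
$$-DF(a_*)=|a_*|^2I+2a_*a_*^\top-M-3a_{*,1}^2E_{11}\approx\begin{pmatrix}0.66&1.26&0.64\\1.26&3.49&0.62\\0.64&0.62&4.08\end{pmatrix}.$$
After subtracting $0.1I$, the displayed matrix has leading minors $0.56$, $0.31\ldots$ and $0.63\ldots$. The error has operator norm at most $0.03$, which proves the first claim.

The field $F$ is the negative gradient of $\frac12\ell(aa^\top)$. It preserves the positive orthant. It also preserves $a_2>a_3$, because $\frac d{dt}(a_2-a_3)=a_2-|a|^2(a_2-a_3)$. With $m=a_2^2+a_3^2$,
$$\tfrac12\tfrac d{dt}(a_1^2-m)=m^2-a_2^2\le m^2-m/2 .$$
The loss bounds both $m$ and $a_1^2m$. So the right side is nonpositive when $a_1$ is large, and $a$ stays bounded. By (F1) it converges to a nonnegative critical point, which is nonzero because the loss is below $5/2$. Lemma 7 identifies it as $a_*$. ∎

#### A.5.2 Following the trajectory

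Let $f_1,f_2$ be unit eigenvectors of $M$ for $s_1,-s_2$, with sign patterns $(+,+,+)$ and $(+,-,-)$. Let $(P_0,N_0)$ correspond to $\theta_0$. We assume only that $P_0^\top f_1$ and $N_0^\top f_2$ are linearly independent, which holds almost everywhere.

An orthogonal change of the hidden basis then gives
$$f_1^\top a_0=c_1>0,\qquad f_1^\top A_0=0,\qquad f_2^\top B_0\zeta=c_2>0$$
for some unit vector $\zeta$. Put $n=B\zeta$. It suffices to show that every sequence $\alpha\to0$ has a subsequence along which the conclusions hold, so we pass to subsequences freely.

**Step 1: the linear phase.** Put $\xi(t)=\alpha e^{s_1t}$. Fix a small $\rho$, define $T_0$ by $\xi(T_0)=\rho$, and put $\beta=\alpha e^{s_2T_0}$. Then $\alpha\le\beta\to0$.

Since $\frac12\frac d{dt}(|P|^2+|N|^2)\le\langle M,W\rangle\le s_1(|P|^2+|N|^2)$, we have $|P|+|N|\le C\xi$. So on $[0,T_0]$,
$$\dot P=MP+O(\xi^3),\qquad\dot N=-MN+O(\xi^2|N|),\qquad\dot A=MA+O(\xi^2|A|+\xi|N|^2).$$
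Grönwall's inequality and variation of constants give $|N|\le C\alpha e^{s_2t}$ and
$$a(T_0)=\rho c_1f_1+O(\rho^3)+o(1),\qquad n(T_0)/\beta=c_2f_2+O(\rho^2)+o(1).$$
Let $\kappa=2s_2-s_1>s_3$. Then $|e^{Mt}A_0|\le Ce^{\kappa t}$ and $\xi|N|^2\le C\xi^2\alpha e^{\kappa t}$. By variation of constants, $J=\sup_{t\le T_0}|A|/(\alpha e^{\kappa t})$ satisfies $J\le C+C\rho^2(J+1)$. So $J\le C$ for small $\rho$.

Since $\alpha e^{\kappa T_0}=\beta^2/\rho$, at time $T_0$ we have
$$N=O(\beta),\qquad A=O(\beta^2).\tag{12}$$

**Step 2: travel to the saddle.** By (10) and Grönwall's inequality, (12) persists on $[T_0,T_0+s]$ for each fixed $s$. Along a subsequence, $a(T_0+\cdot)$ converges locally uniformly to a solution $\bar a$ of $\dot a=F(a)$. For small $\rho$ its initial value meets the conditions of Lemma 9, so $\bar a\to a_*$.

Conservation gives $a^\top n=-b^\top A\zeta+O(\alpha^2)=o(\beta)$. Hence, along a further subsequence, $n(T_0+\cdot)/\beta$ converges to a solution of
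$$\dot{\bar n}=-S_3(\bar a_1^2)\bar n$$
whose initial sign pattern is $(+,-,-)$. After negating the last two coordinates, this linear system has nonnegative off-diagonal coefficients. So the sign pattern persists.

Let $f$ be the unit eigenvector of $R_*$ for $-\tau^3$. By (11) it can be given the same sign pattern. Thus $f^\top\bar n\ge2k|\bar n|>0$ at all times, where $k=\frac12\min_i|f_i|$.

**Step 3: passage by the saddle.** Fix a small $\eta$. Choose $s$ with $|\bar a(s)-a_*|<\eta/2$, and restart the clock at $T_0+s$. Follow the flow as long as
$$|a-a_*|\le\eta,\qquad|b|\le\eta,\qquad|B|\le\eta,\qquad|A|\le|n|.\tag{13}$$
For small $\alpha$ these hold strictly at time 0. In this region $R=R_*+O(\eta)$ and $K=O(|b|+|A||B|)$. Also
$$Ka=(a^\top b)a-|a|^2b+O(|A||B|),\qquad a^\top b=O(\alpha^2),$$
and $|a_*|^2-\tau^3>3.2$. So (10) gives, with constants independent of $\eta$,
$$\dot a=F(a)+O(\eta^2),\qquad\dot n=-R_*n+O(\eta|n|),\qquad\tfrac d{dt}|B|\le|B|,$$
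$$\tfrac d{dt}|A|\le(\tau+C\eta)|A|+C_1|b||B|,\qquad\tfrac d{dt}|b|\le-3|b|+C(\alpha^2+|A||B|).$$
By Lemma 9, the first constraint in (13) cannot become tight.

Put $\nu=f^\top n$. On the boundary $\nu=k|n|$,
$$\tfrac d{dt}\log(\nu/|n|)\ge\tau^3(1-k^2)-O(\eta)>0.$$
So $\nu\ge k|n|$ persists, and
$$|n|\ge\nu\ge c\beta e^{(\tau^3-C\eta)t}.$$

Next put $E=|A|+C_1|b||B|$. The inequalities above give $\dot E\le(\tau+C\eta)E+C\alpha^2$, and (12) gives $E(0)=O(\beta^2)$. Hence
$$E\le C'\beta^2e^{(\tau+C\eta)t}.$$
The prefactors $c,C'$ may depend on $\eta$, but the constants in the exponents do not.

Because $\tau^2>1/2$, for small $\eta$ we have
$$\gamma:=\frac{\tau+C\eta}{\tau^3-C\eta}\in(1,2).$$
Combining the two growth bounds,
$$|A|\le C'\beta^{2-\gamma}|n|^\gamma=o(|n|)$$
uniformly while (13) holds. The inequality for $|b|$ then shows that $b\to0$ uniformly as well.

Since $|n|$ grows exponentially, the flow reaches the boundary of (13) in finite time, and it can do so only through $|B|=\eta$. The exit time tends to infinity as $\alpha\to0$, because $|B|\le C'\beta e^t$.

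**Step 4: divergence and no return.** Along a subsequence, the exit points converge to some $\bar\theta\in\mathcal V$ with $|B|=\eta$. Conservation gives $a^\top B=0$ there. So its product matrix has a negative eigenvalue and differs from $W_*$.

The loss is monotone and the exit times diverge. Therefore $\phi(\bar\theta)\le\lim_{s\to\infty}\ell(\bar a(s)\bar a(s)^\top)=\ell_*$. By Lemma 8(b), the trajectory from $\bar\theta$ has $\ell\to0$ and $x\to-\infty$.

Fix a large $\Lambda$. By (F1), choose $\delta<\delta_0$ so that a trajectory with loss below $\delta$ travels a length less than $\Lambda$ inside $\{|\theta|\le2\Lambda\}$. By continuous dependence, for small $\alpha$ in the subsequence the actual trajectory reaches a point with
$$\ell<\delta,\qquad|\theta|>2\Lambda,\qquad x<0.$$
Lemma 8(a) gives $\ell_\infty=0$, and the choice of $\delta$ keeps $|\theta|\ge\Lambda$ from then on. Lemma 1(c) gives $|x|\ge c\Lambda^2-C$ at all later times, with $c,C$ independent of $\Lambda$. By continuity $x$ stays negative. As $\Lambda$ was arbitrary, the theorem follows. ∎
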